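\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\w}{{\bf w}}
\newcommand{\bu}{{\bf u}}
\newcommand{\ba}{{\bf a}}
\newcommand{\QC}{{\rm QC}}
\newcommand{\poly}{{\rm poly}}

\title{How Many Output Bits Enable Black-Box Attacks?\\
Query Bounds for Quantized and Noisy Softmax Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier can try to slow black-box attacks by rounding its output scores or by adding noise to them. Aithal and Li argued that white noise works, while rounding to two or more bits does not. We test both claims against all adaptive attackers. Our setting is the worst-case query count of targeted attacks on $C$-class softmax regression, where queries are arbitrary real vectors and no example of the target class is given. For uniform rounding, the critical precision is of order $\log C$ bits. With $\log_2C+3$ bits, an attack succeeds with a number of queries polynomial in $C$, the dimension and the logit range. With $o(\log C)$ bits and no other output, no such attack exists, and two bits can force $2^{\Omega(C^{1/6})}$ queries. White noise, even with standard deviation $e^{-C}$, can force $\varphi^{C-o(C)}$ queries, where $\varphi=1.618\ldots$ is the golden ratio. No perturbation with bounded variance and sufficiently small inverse-polynomial bias achieves a larger base.
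\end{abstract}

\section{Introduction}

Many prediction services return a confidence score for each class. Black-box attacks use these scores to steer an input toward a chosen target class \cite{ilyas}. The score of that class is usually tiny at the start, so a very small change to the outputs may hide it without disturbing ordinary users.

Aithal and Li \cite{aithal} studied defenses of this kind. They estimated how much white Gaussian noise raises the query count (QC) of gradient-based attacks. Their Lemma~2 also asserts that quantizing the outputs to two or more bits is ineffective. Their analysis concerns particular gradient estimators, which leaves two questions. Can every quantized classifier really be attacked cheaply? And how large can a perturbation make the QC of the best attack?

We address these questions for softmax regression with $C$ classes in dimension $d$. Exact scores reveal such a model in $d+1$ queries, so any further cost is caused by the defense. Our bounds are for the worst case over classifiers. The attacker may query any real vector, has no example of the target class, and is not charged for computation. Below, ``polynomial'' means polynomial in $d$, $C$ and the logit range $r$, which is the distortion budget times the Lipschitz constant of the logits.

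Our contributions are the following.
\begin{itemize}
\item We show that fine quantization can be undone. If scores are rounded uniformly to $Q\ge\log_2C+3$ bits, the score of the original class can be computed at any input to any precision. This is impossible in general when $Q\le\log_2C-2$. The recovered digits give a targeted attack with polynomial QC.

\item We show that coarse quantization can be a strong defense. When only the rounded scores are released, QC is superpolynomial for every $Q=o(\log C)$, and is at least $2^{\Omega(C^{1/6})}$ for $Q=2$. Thus the assertion of \cite{aithal} fails as a general statement for every fixed number of bits.

\item We find the exact exponential rate of output noise. On classifiers of polynomial dimension and logit range, white noise with standard deviation between $e^{-C}$ and $1$ can force $\varphi^{C-o(C)}$ queries, where $\varphi=(1+\sqrt5)/2$. Against every nearly unbiased perturbation of bounded variance, $\varphi^C$ times a polynomial suffices.
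\end{itemize}

Section~\ref{related} reviews earlier work. Section~\ref{analysis} gives the model and the theorems, and Section~\ref{conclusion} concludes. All proofs are in the appendices.

\section{Related work}\label{related}

Tram\`er et al.\ \cite{tramer} extracted softmax regression from exact scores by solving equations. They and Liang et al.\ \cite{liang} evaluated rounding as a countermeasure by experiment. Locating a threshold by bisection is standard in attacks on linear classifiers \cite{lowd} and on convex decision regions \cite{nelson}, where the attacker starts with an example of the desired class. Carlini et al.\ \cite{carlini} recovered logits from discrete outputs through an interface that lets the user add a bias to each logit. Our attacker has neither of these aids. We are not aware of an earlier theorem on the number of output bits needed for a polynomial attack.

For randomized defenses, Aithal and Li \cite{aithal} analyzed output noise and Qin et al.\ \cite{qin} analyzed input noise, both for specific attacks. G{\l}uch and Urbanke \cite{gluch} proved lower bounds for general attackers in terms of the entropy of decision boundaries.

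The closest precedents for our noise result concern learning the best responses of a follower in a Stackelberg game. There the queries lie in a simplex and return labels. Peng et al.\ \cite{peng} discover hidden actions by testing vertices of polytopes, and show that exponentially many queries can be necessary. The bound of Bacchiocchi et al.\ \cite{bacchiocchi} contains the vertex count $\binom{d+C}{d}$ in our notation. Zhang \cite{zhang} uses a single hidden action in a lower bound for logit responses. Vertex testing and hiding one class are therefore known ideas. What we add, in our different query model, is a noise-tolerant test whose exponential factor does not depend on $d$, and a lower bound with the same base.

Our interpolation lemma is a discrete inequality of Tur\'an--Nazarov type; compare \cite{friedland}. We locate the target weights with a squared annihilating function, as in Prony's method and the method of moments. The construction for coarse quantization adapts to several parallel hyperplanes the monomial splitting used to build nonnegative-coefficient polynomials that are constant on one hyperplane \cite{dangelo}. Polynomials constant on several such hyperplanes also arise in the study of sphere maps \cite{helal}.

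\section{Analysis of Output Quantization and Output Noise}\label{analysis}

\subsection{Model of the Attack and the Defenses}

A softmax regression model has scores
\[
F_i(\x)=\frac{e^{z_i(\x)}}{\sum_{j=1}^Ce^{z_j(\x)}},\qquad z_i(\x)=\w_i\cdot\x+b_i,\qquad \x\in\mathbb R^d .
\]
Let $c$ be the original class and $t$ the target class. We put the clean input at the origin, subtract $z_c$ from all logits, and rescale the input so that the weights have Euclidean norm at most one. Write $B_r=\{\x:\|\x\|\le r\}$.

\medskip
\noindent{\bf Definition 1.} For $d\ge1$, $C\ge2$ and $r\ge1$, the family ${\cal F}(d,C,r)$ consists of the models with $z_c=0$ and $\|\w_i\|\le1$ for which $F_c({\bf 0})\ge0.9$ and $F_t(\x^*)\ge0.9$ for some $\x^*\in B_r$.
\medskip

The attacker knows $d,C,r,c,t$ and the defense. It queries points of $\mathbb R^d$ adaptively, and succeeds if it outputs $\x\in B_r$ with $F_t(\x)>1/2$. We define $\QC(d,C,r)$ as the least query budget with which some randomized attack succeeds with probability at least $2/3$ on every member of ${\cal F}(d,C,r)$. Without a defense, $\QC\le d+1$, because $z_i=\log(F_i/F_c)$ is affine.

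The {\bf $Q$-bit quantization} defense sets $m=2^Q-1$ and rounds every score to the nearest multiple of $1/m$, with ties rounded up. It releases nothing else. Equivalently, it reports which of the inequalities
\[
F_i(\x)\ge\tau_l,\qquad \tau_l=\frac{l-1/2}{m},\qquad l=1,\dots,m,
\]
hold. Since $m$ is odd, $1/2$ is one of the thresholds. The {\bf white noise} defense returns $F(\x)+{\bf v}$ with a fresh ${\bf v}\sim{\cal N}({\bf 0},\sigma^2{\bf I})$ for each query.

\subsection{Fine Quantization Can Be Undone}

Rounding erases a tiny target score from the $t$th output. However, the target still contributes to
\begin{equation}\label{eq:Z}
Z(\x)=\frac1{F_c(\x)}=\sum_{j=1}^Cp_je^{\w_j\cdot\x},\qquad p_j=e^{b_j}\in(0,1],
\end{equation}
so it slightly moves the points where the rounded value of $F_c$ jumps. Bisection locates these points at a cost of one query per binary digit. Along a line, $Z$ is a sum of $C$ exponentials, and $2C$ jumps determine it.

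\begin{theorem}\label{thm:recover}
Consider $Q$-bit quantization.

(a) Suppose $Q\ge\log_2C+3$. Given $\x\in\mathbb R^d$ and $M\ge1$, a deterministic procedure computes $1/F_c(\x)$ to within $e^{-M}$, for every $F\in{\cal F}(d,C,r)$, using
\[
2d+O\big(CM+C^2(\|\x\|+r\sqrt d+\log C)\big)
\]
queries.

(b) Suppose $Q\le\log_2C-2$ and $r\ge6C$. Then two members of ${\cal F}(d,C,r)$ have different functions $F_c$ but identical quantized outputs at every input.
\end{theorem}

Appendix~\ref{app:recover} contains the proof. From very accurate values of $Z$, the attacker can fit a sum of $C$ exponentials. One of the fitted weight vectors must be close to $\w_t$, and each candidate can be tried.

\begin{theorem}\label{thm:attack}
Under $Q$-bit quantization with $Q\ge\log_2C+3$, we have $\QC(d,C,r)\le\poly(d,C,r)$. The attack is deterministic, and the polynomial does not depend on $Q$.
\end{theorem}

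The proof is in Appendix~\ref{app:attack}. It needs no separation or general position of the weights.

\subsection{Coarse Quantization Can Hide the Target}

Theorem~\ref{thm:recover}(b) does not rule out a cheap attack, since an attacker need not recover the scores. The next theorem does.

\begin{theorem}\label{thm:coarse}
There is an absolute constant $a$ with the following property. Let $Q\ge1$, $m=2^Q-1$, $n\ge1$ and $N\ge2$ be integers, and suppose that
\begin{equation}\label{eq:count}
C\ge20\,m\,n^2N^2\binom{2n+m+2}{m+1},\qquad d\ge2n+1,\qquad r\ge C^a .
\end{equation}
Then $Q$-bit quantization gives $\QC(d,C,r)\ge\frac23N^n-1$. In particular, as $C\to\infty$,
\[
\QC(C,C,C^a)\ge
\begin{cases}
2^{\Omega(C^{1/(2^Q+2)})}&\text{for each fixed }Q,\\[2pt]
C^{\Omega((\log C)/Q)}&\text{uniformly for }Q\le\frac1{18}\log_2C .
\end{cases}
\]
\end{theorem}

Appendix~\ref{app:coarse} gives the construction. It is easy to hide every class other than $c$ and $t$ by splitting it into many copies. The difficulty is class $c$, whose score is at least $0.9$ at the clean input and whose rounding boundaries can be measured to any precision. We add classes that cancel the effect of the target \emph{exactly} on all $m$ of these boundaries. The cancellation must be achieved with positive coefficients $p_j$ in \eqref{eq:Z}, and with far fewer classes than there are possible targets.

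Together, Theorems~\ref{thm:attack} and~\ref{thm:coarse} show that a polynomial attack needs $\Omega(\log C)$ bits and exists with $\log_2C+3$ bits.

\subsection{The Limit of Output Noise Perturbation}

Fresh noise removes the sharp boundaries used in Theorem~\ref{thm:recover}. We now determine how much it can gain.

\begin{theorem}\label{thm:noise}
Let $\varphi=(1+\sqrt5)/2$.

(a) There is a polynomial $P$ with the following property. Suppose that each answer is $F(\x)+{\bf v}$ and that, conditionally on the query and the past, $|E[v_i]|\le1/P(d,C,r)$ and $E[v_i^2]\le\sigma^2$ for all $i$. Then
\[
\QC(d,C,r)\le(1+\sigma^2)\,\varphi^C\,\poly(d,C,r).
\]

(b) For white noise, uniformly over $e^{-C}\le\sigma\le1$,
\[
\QC(C,C,C^3)=\varphi^{C+o(C)}.
\]
This remains true if each answer also includes the noiseless top label.
\end{theorem}

The proof is in Appendix~\ref{app:noise}. A class can hide at a vertex of the upper envelope of the other logits. The largest number of vertices of a polytope with $C$ facets, over all dimensions, is $\varphi^{C+o(C)}$, which explains the base.

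Part (a) allows noise that is correlated across outputs or depends on the model and the history. The lower bound in part (b) survives any processing of the noisy scores and the top label. It therefore covers the clipping and label-preserving adjustments in the experiments of \cite{aithal}. Table~\ref{tbl} collects the results.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Released output&Worst-case QC\\
\midrule
Exact scores&at most $d+1$\\
At least $\log_2C+3$ bits per score&polynomial\\
$o(\log C)$ bits per score&superpolynomial\\
Two bits per score&at least $2^{\Omega(C^{1/6})}$\\
White noise, $e^{-C}\le\sigma\le1$&$\varphi^{C+o(C)}$\\
\bottomrule
\end{tabular}
\caption{Targeted attacks on softmax regression, with $d=C$ and $r$ a suitable polynomial in $C$.}\label{tbl}
\end{table}

\section{Conclusions}\label{conclusion}

For targeted attacks on softmax regression, the value of quantization depends on how the number of bits compares with $\log C$. White noise attains the largest exponential rate available to nearly unbiased perturbations of bounded variance.

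The lower bounds apply to every model family that contains softmax regression, but they use constructed classifiers and do not certify a given trained network. The upper bounds are specific to affine logits and use queries outside the distortion budget. Those for quantization also need high-precision inputs. It remains open whether $\epsilon\log_2C$ bits allow a polynomial attack for every fixed $\epsilon>0$.

\begin{thebibliography}{99}\small
\bibitem{aithal} M.~B. Aithal and X.~Li. Mitigating black-box adversarial attacks via output noise perturbation. arXiv:2109.15160, 2021.
\bibitem{bacchiocchi} F.~Bacchiocchi, M.~Bollini, M.~Castiglioni, A.~Marchesi and N.~Gatti. The sample complexity of Stackelberg games. arXiv:2405.06977, 2024.
\bibitem{carlini} N.~Carlini et al. Stealing part of a production language model. arXiv:2403.06634, 2024.
\bibitem{dangelo} J.~P. D'Angelo, J.~Lebl and H.~Peters. Degree estimates for polynomials constant on a hyperplane. \emph{Michigan Math. J.} 55, 2007.
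\bibitem{friedland} O.~Friedland and Y.~Yomdin. An observation on the Tur\'an--Nazarov inequality. \emph{Studia Math.} 218, 2013.
\bibitem{gluch} G.~G{\l}uch and R.~Urbanke. Query complexity of adversarial attacks. arXiv:2010.01039, 2020.
\bibitem{harish} Harish-Chandra. Differential operators on a semisimple Lie algebra. \emph{Amer. J. Math.} 79, 1957.
\bibitem{helal} A.~Al Helal, J.~Lebl and A.~K. Nandi. Proper maps of ball complements \& differences and rational sphere maps. Preprint, 2024.
\bibitem{ilyas} A.~Ilyas, L.~Engstrom, A.~Athalye and J.~Lin. Black-box adversarial attacks with limited queries and information. \emph{ICML}, 2018.
\bibitem{itzykson} C.~Itzykson and J.-B. Zuber. The planar approximation II. \emph{J. Math. Phys.} 21, 1980.
\bibitem{liang} J.~Liang, R.~Pang, C.~Li and T.~Wang. Model extraction attacks revisited. arXiv:2312.05386, 2023.
\bibitem{lowd} D.~Lowd and C.~Meek. Adversarial learning. \emph{KDD}, 2005.
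\bibitem{mcmullen} P.~McMullen. The maximum numbers of faces of a convex polytope. \emph{Mathematika} 17, 1970.
\bibitem{nelson} B.~Nelson et al. Query strategies for evading convex-inducing classifiers. \emph{JMLR} 13, 2012.
\bibitem{peng} B.~Peng, W.~Shen, P.~Tang and S.~Zuo. Learning optimal strategies to commit to. \emph{AAAI}, 2019.
\bibitem{qin} Z.~Qin, Y.~Fan, H.~Zha and B.~Wu. Random noise defense against query-based black-box attacks. \emph{NeurIPS}, 2021.
\bibitem{tramer} F.~Tram\`er, F.~Zhang, A.~Juels, M.~K. Reiter and T.~Ristenpart. Stealing machine learning models via prediction APIs. \emph{USENIX Security}, 2016.
\bibitem{zhang} W.~Zhang. Rationality-agnostic reinforcement learning for quantal Stackelberg equilibrium: minimax regret and adaptation. arXiv:2612.04752, 2026.
\end{thebibliography}

\newpage
\centerline{\large\bf Supplementary Material}
\appendix

\section{Proof of Theorem \ref{thm:recover}}\label{app:recover}

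Let $\cal Z$ be the set of functions $\sum_{j=1}^Cp_je^{\w_j\cdot\x}$ with $0\le p_j\le1$ and $\|\w_j\|\le1$. The true $Z$ belongs to $\cal Z$ and satisfies $Z\ge1$. Both $\log Z$ and $F_c$ are $1$-Lipschitz.

\begin{lemma}\label{lem:interp}
Let $H(s)=\sum_{j=1}^n\alpha_je^{\lambda_js}$ with real $\alpha_j$ and $\lambda_j\in[-1,1]$. Let $s_1,\dots,s_n\in[-R,R]$ be pairwise at least $\delta$ apart. Then for $|s|\le R$,
\[
|H(s)|\le n\,(2R/\delta)^{n-1}e^{2nR}\max_i|H(s_i)|.
\]
\end{lemma}

\noindent{\it Proof.} By merging terms and adding zero terms, we may assume that the $\lambda_j$ are distinct. Let $V$ denote the Vandermonde product. The Harish-Chandra--Itzykson--Zuber formula \cite{harish,itzykson} states that
\[
D:=\det(e^{s_i\lambda_j})=\frac{V(s_1,\dots,s_n)V(\lambda_1,\dots,\lambda_n)}{\prod_{k<n}k!}\;E\Big[\exp\sum_{i,j}s_i\lambda_j|U_{ij}|^2\Big],
\]
where $U$ is a Haar-distributed $n\times n$ unitary matrix. The expectation lies in $[e^{-nR},e^{nR}]$. Let $D_i$ be the determinant with $s_i$ replaced by $s$. Cramer's rule gives $H(s)=\sum_iH(s_i)D_i/D$, and the formula gives
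\[
|D_i/D|\le e^{2nR}\prod_{k\ne i}\frac{|s-s_k|}{|s_i-s_k|}\le e^{2nR}(2R/\delta)^{n-1}.\qquad\square
\]

\paragraph{Part (a).} Here $m\ge8C-1\ge15$. We first find a point where $F_c$ is small. Definition~1 gives $z_t({\bf 0})\le-\log9$, $z_t(\x^*)\ge\log9$ and $r\|\w_t\|\ge z_t(\x^*)-z_t({\bf 0})$. One of the $2d$ points $\pm2r\sqrt d\,{\bf e}_i$ has inner product at least $2r\|\w_t\|$ with $\w_t$. At that point $z_t\ge3\log9$, so $F_c\le9^{-3}$. Query all $2d$ points, and let $\y$ have the smallest rounded $F_c$. Then $F_c(\y)\le9^{-3}+1/m<1/6$.

Put $\Delta=\lfloor m/(6C)\rfloor/m$, so that $1/(12C)\le\Delta\le1/(6C)$. One query tells whether $F_c(\x)\ge1/2$. If so, use the segment from $\x$ to $\y$ and the thresholds $1/2-j\Delta$ for $0\le j<2C$. Otherwise use the segment from ${\bf 0}$ to $\x$ and the thresholds $1/2+j\Delta$. Each chosen threshold $\tau$ lies in $[1/6,5/6]$, and the segment has $F_c\ge\tau$ at one end and $F_c<\tau$ at the other. Its length is at most $R=\|\x\|+2r\sqrt d$.

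Let $\eta\le1/(48C)$. For each chosen $\tau$, bisection with $O(\log(R/\eta))$ queries finds a point $\x_\tau$ of the segment within $\eta$ of a solution of $F_c=\tau$. These $2C$ points are pairwise at least $\Delta-2\eta\ge1/(24C)$ apart, and
\begin{equation}\label{eq:fit}
|Z(\x_\tau)-1/\tau|\le6(e^\eta-1)\le12\eta .
\end{equation}
Choose any $Z'\in\cal Z$ that satisfies all the inequalities \eqref{eq:fit}, and return $Z'(\x)$. On the segment, parametrized by length, $Z-Z'$ has at most $2C$ terms with exponents in $[-1,1]$. Lemma~\ref{lem:interp} gives
\[
|Z(\x)-Z'(\x)|\le2C(48CR)^{2C}e^{4CR}\cdot24\eta .
\]
This is at most $e^{-M}$ for a choice with $\log(1/\eta)=M+O(C(R+\log C))$. The $2C$ bisections then use the stated number of queries.

\paragraph{Part (b).} Put $k=C-1$, so that $k\ge2m+2$. Let $u=e^{x_1/k}/20$ and
\[
Z_0(u)=1+u^k+\frac1{5m}\sum_{j=1}^{k-1}u^j .
\]
Each term is a class, with $1$ for $c$ and $u^k$ for $t$. As $u$ runs over $(0,\infty)$, $F_c$ strictly decreases from $1$ to $0$ and $F_t$ strictly increases from $0$ to $1$. Let $\xi_1,\dots,\xi_{2m}$ list the values of $u$ where these two scores cross the thresholds, and set
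\[
Z_\eta(u)=Z_0(u)+\eta\,u\prod_{l=1}^{2m}(u-\xi_l).
\]
Only the coefficients of $u,\dots,u^{k-1}$ change. For small $\eta>0$ they remain in $(0,2/(5m))$. Since $u^j\le1+u^k$, the scores of these classes are always below $\tau_1$. The scores $F_c$ and $F_t$ remain strictly monotone and cross the thresholds at the same points. Hence $Z_0$ and $Z_\eta$ give the same quantized outputs everywhere.

Both models have $F_c\ge0.95$ at $u=1/20$ and $F_t\ge0.95$ at $u=20$. These values correspond to $x_1=0$ and $x_1=2k\log20\le6C$, so both models are in ${\cal F}(d,C,r)$. \hfill$\square$

\section{Proof of Theorem \ref{thm:attack}}\label{app:attack}

Set $\epsilon=1/(100r)$, $R=r+2C$ and $M=r+2C\log(4/\epsilon)$. In this appendix, $\|\cdot\|_\infty$ is the supremum norm on the cube $[-R,R]^d$.

\paragraph{Step 1: Approximating $Z$ on the cube.}
Let $\cal G$ consist of $4Cd$ equally spaced points from $-R$ to $R$, and put $A=2C(4Cd)^{2C}e^{4CR}$. Let $H$ be a difference of two members of $\cal Z$. Start at a point of the cube that maximizes $|H|$, and replace its coordinates one at a time by independent uniform elements of $\cal G$. By Lemma~\ref{lem:interp}, at each step fewer than $2C$ choices reduce $|H|$ by a factor greater than $A$. A union bound shows that a uniform point $\y\in{\cal G}^d$ satisfies $|H(\y)|\ge A^{-d}\|H\|_\infty$ with probability at least $1/2$.

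Let $\eta=e^{-M}/(6A^d)$. Discretizing the parameters gives an $\eta$-net ${\cal N}\subset\cal Z$ for $\|\cdot\|_\infty$ with
\[
\log|{\cal N}|=O\big(Cd(R\sqrt d+\log(C/\eta))\big)\le\poly(d,C,r).
\]
Take $\lceil2\log_2|{\cal N}|\rceil+1$ independent uniform points of ${\cal G}^d$. By a union bound over pairs, some outcome $X$ satisfies $\max_X|H|\ge A^{-d}\|H\|_\infty$ for all differences $H$ of members of $\cal N$. Fix such an $X$. It does not depend on the classifier.

Use Theorem~\ref{thm:recover}(a) to estimate $Z$ to within $\eta$ on $X$. This takes $\poly(d,C,r)$ queries. Choose $Z'=\sum_jp_j'e^{\w_j'\cdot\x}\in\cal Z$ within $\eta$ of all the estimates. Replacing $Z$ and $Z'$ by nearest members of the net, we obtain
\begin{equation}\label{eq:uniform}
\|Z-Z'\|_\infty\le2\eta+4\eta A^d\le e^{-M}.
\end{equation}

\paragraph{Step 2: Some $\w_j'$ is within $\epsilon$ of $\w_t$.}
Suppose not. Let $\bu_j$ be the unit vector along $\w_t-\w_j'$, and define
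\[
\Psi(\w)=\prod_{j=1}^C\big(e^{\bu_j\cdot(\w-\w_j')}-1\big)^2 .
\]
This function is nonnegative, vanishes at every $\w_j'$, and satisfies $\Psi(\w_t)\ge\epsilon^{2C}$. Expanding the product gives $\Psi(\w)=\sum_k\alpha_ke^{\w\cdot\y_k}$ with $\|\y_k\|\le2C$ and $\sum_k|\alpha_k|\le(1+e)^{2C}<4^{2C}$. Also $p_t\ge e^{-r}$, because $z_t(\x^*)>0$. By \eqref{eq:uniform},
\[
e^{-r}\epsilon^{2C}\le\sum_jp_j\Psi(\w_j)-\sum_jp_j'\Psi(\w_j')=\sum_k\alpha_k(Z-Z')(\y_k)<4^{2C}e^{-M}.
\]
The two ends are equal by the choice of $M$, a contradiction.

\paragraph{Step 3: Trying the candidates.}
For each $j$, let $\x_j$ maximize $\w_j'\cdot\x-\log Z'(\x)$ over $B_r$. Since $Z\ge1$, \eqref{eq:uniform} gives $|\log Z-\log Z'|\le0.01$ on $B_r$. For the index supplied by Step~2, the objective is thus within $0.02$ of $\log F_t(\x)-b_t$ throughout $B_r$. For that index, $F_t(\x_j)\ge0.9e^{-0.04}>0.86$. Query $\x_1,\dots,\x_C$ and output one with the largest rounded target score. Its true target score is at least $0.86-1/m>1/2$. \hfill$\square$

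\section{Proof of Theorem \ref{thm:coarse}}\label{app:coarse}

We build one classifier for each secret $\theta\in\{1,\dots,N\}^n$. We use coordinates $\y=(y_0,\dots,y_{2n})$ and write $u_i=e^{y_i}$ and $s=u_0+\dots+u_{2n}$. A sum of monomials in $\bu$ with positive coefficients defines a softmax regression model in $\y$, with one class for each summand. For polynomials, $f\preceq g$ means that $g-f$ has nonnegative coefficients.

\paragraph{Step 1: Targets with disjoint regions.}
Put $J=n(N+1)$, $\gamma=\log(20J)$ and $K=2n(\gamma+\log(4m))$. For $1\le i\le n$ and $0\le j\le N$, define
\[
\ell_{ij}=2n\big(jy_{2i-1}+(N-j)y_{2i}\big)-Kj^2,\qquad
\ell_\theta=\gamma+\frac1{2n}\sum_{i=1}^n(\ell_{i,\theta_i-1}+\ell_{i,\theta_i}),
\]
and let $T_\theta=e^{\ell_\theta}+\sum_{i,j}e^{\ell_{ij}}$. Each of these $J+1$ summands is a positive multiple of a monomial of degree $h=2nN$. Their coefficients sum to at most $21J$. We will use the identity
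\begin{equation}\label{eq:diff}
\ell_{ij}-\ell_{i,j-1}=2n(y_{2i-1}-y_{2i})-K(2j-1).
\end{equation}

For each $i$, choose $y_{2i-1}-y_{2i}$ so that \eqref{eq:diff} vanishes at $j=\theta_i$. Then $\ell_{ij}$ is largest at $j=\theta_i-1$ and $j=\theta_i$. Shift both coordinates equally to make this largest value zero. The resulting point $\y^\theta$ has coordinates of size $O(KN)$, and
\begin{equation}\label{eq:peak}
e^{\ell_\theta}/T_\theta\ge20/21\quad\text{at }\y^\theta .
\end{equation}

At an arbitrary point and for any $i$, we have
\[
\max_{i',j}\ell_{i'j}-(\ell_\theta-\gamma)\ge\frac{|\ell_{i,\theta_i}-\ell_{i,\theta_i-1}|}{2n}.
\]
If $\theta_i\ne\theta_i'$, then \eqref{eq:diff} shows that the right side is at least $K/(2n)$ for one of $\theta$ and $\theta'$. Therefore
\begin{equation}\label{eq:one}
\text{at each point, at most one $\theta$ has }e^{\ell_\theta}/T_\theta>1/(4m).
\end{equation}

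\paragraph{Step 2: Exact cancellation with nonnegative coefficients.}
For each monomial of $T_\theta$, choose a chain of monomials leading to it from $1$, multiplying by one variable at each step. Let $\cal A$ be the set of monomials of degree less than $h$ on these chains, and put
\[
G=\sum_{\mu\in\cal A}m^{-\deg\mu}\mu+\frac{m^{-h}}{21J}\,T_\theta .
\]
A monomial of degree $k\ge1$ in $G$ has coefficient at most $m^{-k}$, and is a variable times a member of $\cal A$. Thus
\begin{equation}\label{eq:chain}
G-1\preceq(s/m)\,G .
\end{equation}

Let $s_l=\tau_l^{-1/m}-1$. Since $1/\tau_l\le2m\le2^m$, we have $0<s_l\le1$. Write
\[
\Pi(s)=s\prod_{l=1}^m(s-s_l)=\sum_{j=0}^m(-1)^j\pi_js^{m+1-j}=\Pi_+-\Pi_-,
\]
where $\Pi_+$ collects the even $j$ and $\Pi_-$ the odd $j$. The $\pi_j$ are the elementary symmetric functions of the $s_l$. They satisfy $\pi_j\le\pi_1\pi_{j-1}\le m\pi_{j-1}$ and $\pi_{j-1}\le\binom m{m+1-j}$. It follows that
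\begin{equation}\label{eq:signs}
(s/m)\,\Pi_-\preceq\Pi_+,\qquad \Pi_-/m\preceq(1+s)^m-1 .
\end{equation}
Now define
\begin{equation}\label{eq:Ztheta}
Z_\theta=(1+s)^m+\frac1m\,\Pi(s)\,G .
\end{equation}
Its constant term is $1$, and
\[
Z_\theta-1=\Big[(1+s)^m-1-\frac{\Pi_-}m\Big]+\frac1m\Big[\Pi_+G-\Pi_-(G-1)\Big].
\]
Both brackets have nonnegative coefficients, by \eqref{eq:chain} and \eqref{eq:signs}. The homogeneous part of $Z_\theta$ of highest degree is $\beta s^{m+1}T_\theta$, where $\beta=m^{-h-1}/(21J)$.

\paragraph{Step 3: The classes.}
Assign the constant term of $Z_\theta$ to class $c$, and the term $\beta u_0^{m+1}e^{\ell_\theta}$ to class $t$. What remains is a nonzero polynomial with nonnegative coefficients. Split each of its terms into at least $2m+1$ equal classes.

The polynomial $G$ has at most $(J+1)(h+1)\le6n^2N^2$ monomials. Each monomial of $Z_\theta$ is one of these times a monomial of degree at most $m+1$ in $2n+1$ variables. There are $\binom{2n+m+2}{m+1}$ of the latter. By \eqref{eq:count}, the splitting can be arranged to give exactly $C$ classes.

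\paragraph{Step 4: Membership in ${\cal F}(d,C,r)$.}
Since $1/2$ is a threshold, $Z_\theta=2$ whenever $s=2^{1/m}-1$. Also $Z_\theta(\lambda\bu)-1\le\lambda(Z_\theta(\bu)-1)$ for $0<\lambda\le1$. Let $\y^0$ be the point with equal coordinates and $s=(2^{1/m}-1)/9$. It does not depend on $\theta$, and it has $F_c\ge0.9$.

To find a point of the target class, start from $\y^\theta$ and set $y_0=\max_{i\ge1}y_i+\log(100n(m+1))$. Then $(u_0/s)^{m+1}\ge e^{-0.02}$. All coordinates and degrees are bounded by $\poly(n,N,m)$, and $T_\theta\ge1$ here. By \eqref{eq:Ztheta}, the ratio of $Z_\theta$ to its highest-degree part is therefore at most $\exp(\poly(n,N,m))$.

Adding $\Lambda\ge0$ to every coordinate preserves all ratios within the highest-degree part. It reduces the relative weight of the other terms by a factor of at least $e^\Lambda$. Some $\Lambda\le\poly(n,N,m)$ makes that weight at most $0.02$. By \eqref{eq:peak}, the resulting point has
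\[
F_t\ge\frac{20}{21}\cdot\frac{e^{-0.02}}{1.02}>0.9 .
\]
Finally, put $\x=(h+m+1)(\y-\y^0)$ and ignore any further input coordinates. All weights now have norm at most one. Since $n,N,m\le C$, the point just found has norm at most $C^a$ for an absolute constant $a$.

\paragraph{Step 5: The lower bound.}
Every class other than $c$ and $t$ has score at most $1/(2m+1)<\tau_1$, so its output is always zero. The function $Z_\theta$ strictly increases along each ray $\lambda\bu$, and by \eqref{eq:Ztheta} it equals $1/\tau_l$ when $s=s_l$. Hence $F_c\ge\tau_l$ exactly when $s\le s_l$. The output for class $c$ is thus independent of $\theta$. Moreover, $F_t\le e^{\ell_\theta}/T_\theta$. By \eqref{eq:one}, each point has a nonzero target output for at most one $\theta$.

Fix the random choices of an attack with budget $q$. Run it with the common output for class $c$ and zeros for all other classes. Its queries and final answer form at most $q+1$ points. For all but at most $q+1$ secrets, the true target output is zero at all these points. For those secrets the real run is the same, and it fails. The success probability averaged over $\theta$ is at most $(q+1)/N^n$, which gives $\QC\ge\frac23N^n-1$.

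For fixed $Q$, take $N=2$. The bound on $C$ in \eqref{eq:count} is then $O(n^{m+3})$, so we may take $n=\Omega(C^{1/(2^Q+2)})$. For general $Q$, the binomial coefficient is at most $(m+2)^{2n+1}\le2^{6Qn}$, and $mn^2\le2^{3Qn}$. Thus $C\ge20N^22^{9Qn}$ suffices. Taking $n=\lfloor(\log_2C)/(18Q)\rfloor$ and $N=\lfloor C^{1/4}/5\rfloor$ gives the second estimate. \hfill$\square$

\medskip
\noindent{\bf Remark 1:} Step 5 never uses the distortion budget. The bound holds even if the attacker may output a point of the target class at any distance.

\section{Proof of Theorem \ref{thm:noise}}\label{app:noise}

We use the upper bound theorem \cite{mcmullen}: a $D$-dimensional polytope with $\nu$ facets has at most
\begin{equation}\label{eq:ubt}
\binom{\nu-\lceil D/2\rceil}{\lfloor D/2\rfloor}+\binom{\nu-\lfloor D/2\rfloor-1}{\lceil D/2\rceil-1}
\end{equation}
vertices. For $2\le D<\nu$, the cyclic $D$-polytope with $\nu$ vertices is simplicial and has exactly this many facets. Expanding $1=(\varphi^{-1}+\varphi^{-2})^i$ gives $\binom ij\le\varphi^{i+j}$, so \eqref{eq:ubt} is at most $2\varphi^\nu$.

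Vertices of an envelope of logits may be arbitrarily far away, where estimation errors are uncontrolled. The next lemma replaces them by points of polynomial norm.

\begin{lemma}\label{lem:test}
Let $g$ be a maximum of at most $C$ affine functions whose gradients have norm at most $2$. Put $R=25Cr^2\sqrt d$. There is a set $X\subset B_R$ with $|X|\le4d\varphi^{C+1}$ such that, for every affine function $\ell$,
\[
\max_X(\ell-g)\ge\max_{B_r}(\ell-g)-2 .
\]
\end{lemma}

\noindent{\it Proof.} Subtract one affine function from both $g$ and $\ell$, so that the gradients $\ba_i$ of the pieces sum to zero and the largest intercept is zero. Then $\|\ba_i\|\le4$. Raise every intercept below $-8r$ to $-8r$. This leaves $g$ unchanged on $B_r$ and does not decrease it elsewhere, so it suffices to treat the modified $g$.

Let $\rho=1/(r\sqrt d)$. Let $U$ be spanned by the eigenvectors of $\sum_i\ba_i\ba_i^T$ with eigenvalue above $\rho^2$. For $\y\in U^\perp$, we have $|\ba_i\cdot\y|\le\rho\|\y\|$. For $\x\in U$, the numbers $\ba_i\cdot\x$ sum to zero and their absolute values sum to at least $\rho\|\x\|$. Hence $g(\x)\ge\rho\|\x\|/(2C)-8r$. It follows that
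\[
{\cal P}=\{(\x,h)\in U\times\mathbb R:\ g(\x)\le h\le4r\}
\]
is a polytope on which $\|\x\|\le24Cr^2\sqrt d$. It has at most $C+1$ facets, and so at most $2\varphi^{C+1}$ vertices.

Let $Y$ consist of $\pm r\sqrt d$ times the vectors of an orthonormal basis of $U^\perp$. If $U^\perp$ is trivial, let $Y=\{{\bf 0}\}$. Define $X$ as the set of sums $\x'+\y'$ with $(\x',h')$ a vertex of $\cal P$ and $\y'\in Y$.

Write any point of $B_r$ as $\x+\y$ with $\x\in U$ and $\y\in U^\perp$. Then $(\x,g(\x))\in\cal P$, and $\y$ lies in the convex hull of $Y$. Some vertex $(\x',h')$ and some $\y'\in Y$ therefore satisfy
\[
\ell(\x'+\y')-h'\ge\ell(\x+\y)-g(\x).
\]
The lemma follows because $g(\x'+\y')\le h'+1$ and $g(\x)\le g(\x+\y)+1$. \hfill$\square$

\paragraph{Part (a).}
Repeat a query $1+\lceil4\sigma^2P^2\rceil$ times and average the answers. The centered errors are martingale differences. By Chebyshev's inequality, each averaged score is within $\zeta=2/P$ of its true value with conditional probability at least $3/4$. Take the median of $O(C+\log(dr))$ such averages. By Azuma's inequality and a union bound, all $\varphi^C\poly(d,C,r)$ estimates used below are then within $\zeta$ with probability at least $2/3$. We assume this event.

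The attack keeps a set $S$ of discovered classes. For $i\in S$ it keeps an affine function $\hat z_i$ within $0.01$ of $z_i$ on $B_R$, with $R$ as in Lemma~\ref{lem:test}. Initially $S=\{c\}$ and $\hat z_c=0$. Put $p=10^{-4}/C^2$, and require $\zeta\le p/(100C)$.

In each round, apply Lemma~\ref{lem:test} to $g=\max_{i\in S}\hat z_i$. On the segment from the origin to each point of $X$, estimate the scores at both ends and at intermediate points at most one unit apart. Look for a point $\x$ at which some $i\in S$ and some $j\notin S$ both have estimated score at least $p/(2C)$. If there is none, stop.

Otherwise, estimate $z_j-z_i=\log(F_j/F_i)$ at $\x,\x+{\bf e}_1,\dots,\x+{\bf e}_d$. Each log score is $2$-Lipschitz, so both scores are at least $p/(4e^2C)$ at these points. Affine interpolation gives $z_j-z_i$ on $B_R$ with error $O(dRC\zeta/p)$. We choose the polynomial $P$ to make this at most $0.01/C$. Add the interpolant to $\hat z_i$ to define $\hat z_j$, and put $j$ in $S$. There are at most $C$ rounds, so the accumulated error stays within $0.01$ and the query count is as claimed.

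Consider the last round, and let $W=\sum_{j\notin S}F_j$. We claim that $W<p$ on $X$. If not, take the first sampled point with $W\ge p$ on the relevant segment. At that point $W\le1/2$: either it is the origin, or $W\le e^2p$ by comparison with the preceding point. Some class in $S$ and some class outside $S$ then both have score at least $p/C$, so the attack would not have stopped.

For $j\notin S$, it follows that $e^{z_j}\le2pCe^{g+0.01}$ on $X$. Lemma~\ref{lem:test} with $\ell=z_j$ gives $F_j\le2pCe^{2.02}$ on $B_r$. Hence $W<0.01$ on $B_r$, and in particular $t\in S$. The function $e^{\hat z_t}/\sum_{i\in S}e^{\hat z_i}$ lies between $e^{-0.02}F_t$ and $e^{0.02}F_t/0.99$ on $B_r$. Its maximizer over $B_r$ has $F_t\ge0.9\cdot0.99\,e^{-0.04}>1/2$, and the attack outputs this point.

\paragraph{Part (b).}
The upper bound follows from part (a). For the lower bound, fix a large integer $\nu$. The sum $\sum_j\binom{\nu-j}j$ is a Fibonacci number and is at least $\varphi^{\nu-1}$. By \eqref{eq:ubt}, some cyclic polytope with $\nu$ vertices and even dimension $2\le D<\nu$ has $f\ge\varphi^{\nu-1}/\nu$ facets. Place the origin in its interior, and scale its vertices $\ba_1,\dots,\ba_\nu$ to have norm at most one.

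Identify a facet with its set $\omega$ of $D$ vertex indices. Let $\y_\omega$ solve $\ba_j\cdot\y_\omega=1$ for $j\in\omega$, so that $\ba_j\cdot\y_\omega\le1$ for all $j$. Define
\[
\lambda_\omega(\y)=\frac1{D+1}\sum_{j\in\omega}(\ba_j\cdot\y-1),\qquad
\Gamma_\omega(\y)=\max\big\{0,\max_j(\ba_j\cdot\y-1)\big\}-\lambda_\omega(\y).
\]
The value $\lambda_\omega$ is the mean of $D+1$ entries of this maximum, one of which is zero. Therefore
\[
\Gamma_\omega(\y)\ge\frac1{D+1}\max_{j\in\omega}|\ba_j\cdot(\y-\y_\omega)| .
\]
The right side is a norm of $\y-\y_\omega$, and the points $\y_\omega$ are distinct. So there is $\delta>0$, depending only on the chosen polytope, such that $\Gamma_\omega+\Gamma_{\omega'}\ge2\delta$ everywhere whenever $\omega\ne\omega'$.

Let $k=\lfloor(C-2)/\nu\rfloor$ and $K=4C^2/\delta$. Use $k$ input blocks $\x_1,\dots,\x_k\in\mathbb R^D$, which occupy at most $C$ coordinates. The secret $\theta$ is a list of $k$ facets. The logits are
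\[
z_c=0,\qquad z_{ij}=\ba_j\cdot\x_i-K,\qquad z_t=\log(9C)+\frac Kk\sum_{i=1}^k\lambda_{\theta_i}(\x_i/K).
\]
Add copies of $z_{11}$ to reach $C$ classes. All weights have norm at most one. At the origin, $z_{ij}=-K$ and $z_t\le\log(9C)-K/2$. At the point with $\x_i=K\y_{\theta_i}$, we have $z_t=\log(9C)$ and all other logits are at most zero. That point has norm $O_\nu(C^{5/2})$. For large $C$, all $f^k$ models $F^\theta$ thus belong to ${\cal F}(C,C,C^3)$.

Comparing $z_t$ with the largest other logit gives
\[
F_t^\theta(\x)\le9C\exp\Big(-\frac Kk\sum_{i=1}^k\Gamma_{\theta_i}(\x_i/K)\Big).
\]
Say that $\x$ \emph{exposes} $\theta$ if $F^\theta_t(\x)>\eta:=9Ce^{-4C}$. By the choice of $\delta$ and $K$, each point exposes at most one secret.

Let $F^0$ be the model in which the target class is removed and given score zero. It does not depend on $\theta$, and $F^\theta=(1-F_t^\theta)F^0+F_t^\theta{\bf e}_t$. At a point that does not expose $\theta$, the two score vectors differ by at most $\sqrt2\,\eta$. The two noisy answers then have total variation distance at most $\eta/\sigma$. The noiseless top labels also agree there, with ties broken by index.

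Couple the runs of an attack on $F^\theta$ and $F^0$, one query at a time. Success on $F^\theta$ requires one of two events. Either the answers first differ at a point that does not expose $\theta$, or a query or the final answer in the run on $F^0$ exposes $\theta$. With budget $q$, the success probability averaged over $\theta$ is therefore at most
\[
\frac{q+1}{f^k}+\frac{q\eta}\sigma .
\]
For $q\le f^k/2\le2^C$ and $\sigma\ge e^{-C}$, this is at most $1/2+o(1)$. Hence $\QC\ge f^k/2$ for large $C$, and
\[
\liminf_{C\to\infty}\frac{\log\QC(C,C,C^3)}C\ge\frac{(\nu-1)\log\varphi-\log\nu}\nu .
\]
Letting $\nu\to\infty$ completes the proof. \hfill$\square$

\end{document}
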